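# Reconstruction of Functional Extremes by Principal Component Analysis: Sharp Rates and the Role of the Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) of the limit angle of a regularly varying random function minimizes a mean squared angular error, whatever the tail index $\alpha$. We study the extreme quantiles of the error that it makes on the function itself. For processes that are regularly varying in the separable Hölder space of order $s>0$, piecewise polynomials of dimension $p$ achieve a relative error $O(p^{-s})$. We show that the worst-case $L^2$ error of the first $p$ population principal components has exact order $p^{-s\kappa}$, where $\kappa=(1+s\min(\alpha,2))/(1+s\max(\alpha,2))$. PCA therefore loses a power of $p$ unless $\alpha=2$. Its pointwise error tends to zero for all such processes if and only if $\max(\alpha/2,2/\alpha)\le 2s+1$. Its uniform error does so if and only if $\max(\alpha/2,2/\alpha)\le 2s+1-1/(2s)$. Inside these ranges we find the exact worst-case rates. Outside them we construct processes with smooth paths whose error tends to infinity with $p$. Under regular variation in $\mathcal C[0,1]$ alone, pointwise convergence is guaranteed only for $\alpha=2$.

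## 1 Introduction

Extreme curves are often compressed before a risk measure, such as a return level at one location or for the maximum over a day, is computed. This is safe when the high quantiles of the compression error are small compared with those of the curve. The purpose of this paper is to determine when PCA for functional extremes has this property.

PCA for multivariate extremes was developed by Cooley and Thibaud (2019), who work with tail index two, and by Drees and Sabourin (2021). See Cooley et al. (2026) for a recent account. Clémençon, Huet and Sabourin (2023), hereafter CHS, extend it to a regularly varying element $X$ of $L^2[0,1]$. They diagonalize the covariance operator of the limit $\Theta$ of the angle $X/\|X\|$, and they prove that its eigenspaces can be estimated consistently. Since $\Theta$ is bounded, their guarantees hold for every tail index $\alpha$. This contrasts with PCA of $X$ itself, studied by Kokoszka et al. (2019). CHS also show (Proposition 3.4) that regular variation in $\mathcal C[0,1]$ implies regular variation in $L^2[0,1]$, so their method applies to the continuous processes of classical extreme value theory.

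Let $\Pi_p$ be the projection onto the first $p$ eigenfunctions. It minimizes $\mathbb E\|\Theta-\Pi_p\Theta\|^2$, whereas the tail of $\|X-\Pi_pX\|$ is governed by $\mathbb E\|\Theta-\Pi_p\Theta\|^\alpha$. Two questions follow. Does the optimality of $\Pi_p$ carry over to this tail, at least in order of magnitude? If $X$ is regularly varying in $\mathcal C[0,1]$, does $\Pi_pX$ recover its extremes pointwise or uniformly as $p\to\infty$?

For $\alpha=2$ these are questions about ordinary Karhunen–Loève expansions, for which see Mercer's theorem and Steinwart (2019). We claim no novelty for that case. The minimization of $\alpha$-th powers of distances to a subspace has been studied as an algorithmic problem (Deshpande et al., 2011). Binev et al. (2011) compare a different construction of subspaces, the greedy one, with Kolmogorov widths. We know of no earlier result on how the accuracy of angular PCA depends on $\alpha$ as $p$ grows.

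Our contribution has two parts. Put
$$
\alpha_-=\min(\alpha,2),\qquad \alpha_+=\max(\alpha,2),\qquad \tau=\frac{\alpha_+}{\alpha_-},\qquad \kappa=\frac{1+s\alpha_-}{1+s\alpha_+},
$$
and define three exponents,
$$
a_2=s\kappa,\qquad a_{\rm pt}=\frac{1+s\alpha_-}{\alpha_+}\cdot\frac{2s+1-\tau}{2s+1},\qquad a_\infty=s\kappa\cdot\frac{2s+1-\frac1{2s}-\tau}{2s+1}.
$$

$(i)$ Suppose that $X$ is regularly varying in the separable Hölder space of order $s$. In Sections 3 and 4 we show that the $L^2$, pointwise and uniform errors, measured by their extreme quantiles, are $O(p^{-a_2})$, $O(p^{-a_{\rm pt}})$ and $O(p^{-a_\infty})$, whenever the exponent concerned is nonnegative. The $L^2$ bound comes from an inequality valid in any separable Hilbert space.

$(ii)$ In Section 5 we prove lower bounds with the same exponents, whatever their sign. Thus the upper bounds are sharp, and a negative exponent means that the error can diverge. For every $\alpha\ne2$, PCA can be polynomially worse in $L^2$ than a fixed basis.

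The table gives the exponents for $s=1$, where piecewise polynomials achieve exponent $1$ in all three senses. The last column uses the index that CHS estimate for their electricity data. These are worst-case values, and a particular model may behave better.

| $\alpha$ | $1$ | $2$ | $4$ | $22.5$ |
|---|---|---|---|---|
| $a_2$ | $2/3$ | $1$ | $3/5$ | $0.128$ |
| $a_{\rm pt}$ | $1/3$ | $1$ | $1/4$ | $-0.367$ |
| $a_\infty$ | $1/9$ | $1/2$ | $1/10$ | $-0.372$ |

The upper bounds use ridge leverage scores, a tool from kernel methods (Bach, 2013; Alaoui and Mahoney, 2015). The lower bounds use Hadamard matrices to exchange flat and peaked functions, a classical device in the theory of orthogonal series (see Olevskii, 1975). The details of the construction are given in the Appendix.

## 2 Background and Preliminaries

Let $\mathbb H$ be a separable real Hilbert space with norm $\|\cdot\|$. Whenever functions are involved, $\mathbb H=L^2[0,1]$ and $\mathbf 1$ is the constant function one. For a real random variable $Y$, write $[Y]_\alpha=(\mathbb E|Y|^\alpha)^{1/\alpha}$.

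The letters $K,c$ denote positive constants that depend only on $\alpha$, $s$ and the parameter $L$ introduced below. We write $A\asymp B$ for $cB\le A\le KB$. With $q=\alpha_-(2s+1)/2$, direct computation gives
$$
\frac{a_{\rm pt}}{1+s\alpha_-}=\frac1{\alpha_+}-\frac1{2q},\qquad \frac{a_\infty}{\kappa}=s-\frac{1+2s\tau}{2(1+2s)}.\tag{2.1}
$$

### 2.1 Regular Variation and Tails of Seminorms

Let $E$ be a separable Banach space, continuously and injectively embedded in $\mathbb H$. The case $E=\mathbb H$ is allowed. A random element $X$ is regularly varying in $E$ with index $\alpha>0$ if $\mathbb P(X\in t\,\cdot)/\mathbb P(\|X\|_E>t)$ converges, in the $M_0$ sense of Hult and Lindskog (2006), to a nonzero measure $\mu$ that is homogeneous of order $-\alpha$. The following change of norm is standard; compare Dombry and Ribatet (2015).

**Lemma 2.1.**

1. *If $X$ is regularly varying in $E$ with index $\alpha$, then it is so in $\mathbb H$. The weak limit $\Theta$ of $X/\|X\|$ given $\|X\|>t$ takes values in $E$. For every continuous seminorm $\mathcal N$ on $E$,*
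$$
\lim_{t\to\infty}\frac{\mathbb P(\mathcal N(X)>t)}{\mathbb P(\|X\|>t)}=\mathbb E\,\mathcal N(\Theta)^\alpha<\infty .
$$
2. *Let $\Theta$ be a random element of $E$ with $\|\Theta\|=1$ and $\mathbb E\|\Theta\|_E^\alpha<\infty$. Let $R$ be independent of $\Theta$, with $\mathbb P(R>t)=t^{-\alpha}$ for $t\ge1$. Then $R\Theta$ is regularly varying in $E$ with index $\alpha$ and limit angle $\Theta$.*

*Proof.* 1. The set $\{\mathcal N>1\}$ is bounded away from zero in $E$, and its boundary is $\mu$-null by homogeneity. This applies in particular to $\{\|x\|>1\}$. That set has positive measure, because its dilates cover $E\setminus\{0\}$. Rescale $\mu$ so that this measure is one. The portmanteau theorem then gives convergence of the angle to the law $\mu(\|x\|>1,\ x/\|x\|\in\cdot)$, and convergence of the displayed ratio to $\mu(\mathcal N>1)$. By homogeneity,
$$
\mu(B)=\mathbb E\int_0^\infty 1_B(r\Theta)\,\alpha r^{-\alpha-1}\,dr,
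$$
so $\mu(\mathcal N>1)=\mathbb E\,\mathcal N(\Theta)^\alpha$.

2. The quantity $t^\alpha\mathbb P(R\Theta\in tB)$ is the same integral restricted to $r>1/t$. It increases to $\mu(B)$, and $\mu(\|x\|_E>\varepsilon)=\varepsilon^{-\alpha}\mathbb E\|\Theta\|_E^\alpha$ is finite. ∎

Consequently $[\mathcal N(\Theta)]_\alpha$ is the limiting ratio of the quantiles of $\mathcal N(X)$ and $\|X\|$, as their level tends to one.

### 2.2 Principal Components and Reconstruction Errors

Let $C=\mathbb E[\Theta\otimes\Theta]$, the operator called $C_\infty$ in CHS. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\varphi_j$. Ties are broken arbitrarily. Let $\Pi_p$ be the projection onto the span of the $\varphi_j$ with $j\le p$, and put $Z_p=\Theta-\Pi_p\Theta$. We study
$$
e_2(p)=\big[\|Z_p\|\big]_\alpha,\qquad e_{\rm pt}(p,x)=\big[Z_p(x)\big]_\alpha,\qquad e_\infty(p)=\big[\|Z_p\|_\infty\big]_\alpha .
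$$
The last two are used when $X$ is regularly varying in $\mathcal C[0,1]$ and the $\varphi_j$ are continuous. By Lemma 2.1, these are the extreme quantiles of $\|X-\Pi_pX\|$, $|(X-\Pi_pX)(x)|$ and $\|X-\Pi_pX\|_\infty$, relative to those of $\|X\|$.

All three errors vanish if $C$ has rank at most $p$. In the proofs of upper bounds we may therefore assume that
$$
\lambda:=\lambda_{p+1}>0 .
$$
The scores $\xi_j=\lambda_j^{-1/2}\langle\Theta,\varphi_j\rangle$ are orthonormal in $L^2(\mathbb P)$. Define the ridge leverage $\ell\in(0,1]$ by
$$
\ell^2=\lambda\langle\Theta,(C+\lambda I)^{-1}\Theta\rangle=\sum_j\frac{\lambda}{\lambda+\lambda_j}\langle\Theta,\varphi_j\rangle^2 .
$$
Considering separately the terms with $j>p$ and with $j\le p$ gives
$$
\|Z_p\|^2\le2\ell^2,\qquad \sum_{j\le p}\xi_j^2\le \frac{2\ell^2}{\lambda}.\tag{2.2}
$$

### 2.3 Hölder Spaces

For $s>0$, let $r=\lceil s\rceil-1$ and
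$$
\|f\|_{(s)}=\max_{i\le r}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{s-r}}.
$$
Let $\mathcal C^s$ be the completion of $\mathcal C^\infty[0,1]$ for this norm. It is separable. Let $\mathcal C^0=\mathcal C[0,1]$, with the supremum norm.

Put $M=\|\Theta\|_{(s)}\ge1$. For $L>1$, let $\mathcal X(\alpha,s,L)$ be the class of processes that are regularly varying in $\mathcal C^s$ with index $\alpha$ and satisfy $[M]_\alpha\le L$. By Lemma 2.1, every process regularly varying in $\mathcal C^s$ belongs to such a class.

Split $[0,1]$ into $N$ equal cells. Let $S_N$ be the space of functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cell, and let $A_N$ be the orthogonal projection onto $S_N$. Then $\dim S_N\le KN$. Scaling and Taylor's formula give
$$
\|A_Nf\|_\infty\le K\min\big(\sqrt N\|f\|,\ \|f\|_\infty\big),\qquad \|f-A_Nf\|_\infty\le KN^{-s}\|f\|_{(s)}.\tag{2.3}
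$$
For smooth $f$ the approximation error is $O(N^{-\lfloor s\rfloor-1})$. By density it is $o(N^{-s})$ for each $f\in\mathcal C^s$, and $o(1)$ for each continuous $f$.

Write $T_N=\|\Theta-A_N\Theta\|_\infty$. Then
$$
T_N\le KN^{-s}M,\qquad N^sT_N\to0\ \text{ a.s.},\qquad \|\Theta\|_\infty+T_N\le KM^{1/(2s+1)}.\tag{2.4}
$$
The bound on $\|\Theta\|_\infty$ follows from (2.3) with $N=\lceil M^{2/(2s+1)}\rceil$. In particular, a projection $A_N$ of rank about $p$ has all three errors at most $Kp^{-s}$ on $\mathcal X(\alpha,s,L)$.

The examples are built from bumps. Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. We require it to equal a nonzero constant on the interval of length $2^{-1/q}$ centered at $1/2$. For a cell $J=[y,y+\delta]$, let $\psi_J(x)=\delta^{-1/2}\psi((x-y)/\delta)$. Bumps on non-overlapping cells are orthonormal and orthogonal to $\mathbf 1$. If these cells all have length $\delta$, then
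$$
\Big\|\sum_i c_i\psi_{J_i}\Big\|_{(s)}\le K\delta^{-s-1/2}\max_i|c_i|.\tag{2.5}
$$

## 3 Reconstruction of Extremes in Hilbert Spaces

We begin with the mechanism behind the lower bounds.

**Example 3.1 (Equal variances, different tails).** Let $U$ be a symmetric random unit vector orthogonal to $\mathbf 1$. Suppose that
$$
\Theta=\sqrt{1-b^2}\,\mathbf 1+bU
$$
on an event of probability $\omega$, independent of $U$. This event contributes $\omega(1-b^2)\,\mathbf 1\otimes\mathbf 1+v\,\mathbb E[U\otimes U]$ to $C$, where $v=\omega b^2$. The term $bU$ has size $\omega^{1/\alpha}b$ for $[\cdot]_\alpha$.

A given $v\le1/4$ can be produced by rare large deviations, $(\omega,b)=(v,1)$, or by frequent small ones, $(\omega,b)=(1/4,2\sqrt v)$. One of these choices gives $\omega^{1/\alpha}b\asymp v^{1/\alpha_+}$, and we call it *heavy*. The other gives $\omega^{1/\alpha}b\asymp v^{1/\alpha_-}$, and we call it *light*. PCA does not distinguish between them.

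We now bound the loss that this can cause. For a finite-dimensional subspace $V$, let $D_V=\operatorname{dist}(\Theta,V)$. The best error available in dimension $n$ is
$$
d_n=\inf\{[D_V]_\alpha:\ \dim V\le n\}.
$$

**Lemma 3.1.** *For every finite-dimensional $V$ and every random variable $w$ with values in $[0,1]$,*
$$
\mathbb E[w\ell^2]\le\lambda\dim V+\mathbb E[wD_V^2].\tag{3.1}
$$
*Moreover, with $K_\alpha$ depending only on $\alpha$,*
$$
[\ell]_\alpha^{\alpha_+}\le K_\alpha\big(\lambda\dim V+[D_V]_\alpha^{\alpha_+}\big).\tag{3.2}
$$

*Proof.* Let $C_w=\mathbb E[w\,\Theta\otimes\Theta]$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Since $C_w\le C$, we have $(C+\lambda I)^{-1}\le(C_w+\lambda I)^{-1}$. Hence
$$
\mathbb E[w\ell^2]=\lambda\operatorname{tr}\big(C_w(C+\lambda I)^{-1}\big)\le\sum_j\frac{\lambda\nu_j}{\lambda+\nu_j}\le\lambda\dim V+\sum_{j>\dim V}\nu_j .
$$
The last sum is at most $\mathbb E[wD_V^2]$, by the optimality of the eigenspaces of $C_w$. This proves (3.1).

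If $\alpha\ge2$, take $w=\ell^{\alpha-2}$. Young's inequality gives $wD_V^2\le(1-2/\alpha)\ell^\alpha+(2/\alpha)D_V^\alpha$. So (3.1) yields
$$
\mathbb E\ell^\alpha\le\tfrac\alpha2\,\lambda\dim V+\mathbb ED_V^\alpha .
$$

If $\alpha<2$, Hölder's inequality gives, for any random variables $Y$ and $W\ge1$,
$$
[Y]_\alpha^2\le[W]_\alpha^{2-\alpha}\;\mathbb E[W^{\alpha-2}Y^2].\tag{3.3}
$$
Take $\varepsilon>[D_V]_\alpha$, $W=\max(1,D_V/\varepsilon)$ and $w=W^{\alpha-2}$. Then $\mathbb EW^\alpha\le2$ and $\mathbb E[wD_V^2]\le2\varepsilon^2$. Apply (3.3) to $Y=\ell$, use (3.1), and let $\varepsilon$ decrease to $[D_V]_\alpha$. ∎

**Theorem 3.1 (Comparison with the best subspace).** *Let $X$ be regularly varying in $\mathbb H$ with index $\alpha$. For all $p\ge1$ and $n\ge0$,*
$$
e_2(p)^{\alpha_+}\le K_\alpha\Big(d_n^{\alpha_+}+\frac np\,d_{\lfloor p/2\rfloor}^{\alpha_-}\Big).
$$
*In particular, $e_2(p)\le Kp^{-a_2}$ if $d_n\le L(n+1)^{-s}$ for all $n$, or if $X\in\mathcal X(\alpha,s,L)$.*

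*Proof.* If $\dim V\le p/2$, then
$$
\frac p2\,\lambda\le\sum_{j>\dim V}\lambda_j\le\mathbb ED_V^2\le[D_V]_\alpha^{\alpha_-}.
$$
The last step is Jensen's inequality when $\alpha\ge2$, and it uses $D_V\le1$ when $\alpha<2$. Thus $\lambda\le 2d_{\lfloor p/2\rfloor}^{\alpha_-}/p$. The first claim follows from (2.2) and (3.2).

Either additional assumption gives $d_n\le K(n+1)^{-s}$, the second one by (2.4). Therefore
$$
\lambda\le Kp^{-1-s\alpha_-}=Kp^{-\kappa(1+s\alpha_+)}.\tag{3.4}
$$
Take $n=\lceil p^\kappa\rceil$. ∎

## 4 Reconstruction of Extremes in $\mathcal C[0,1]$

In this section, $A\prec B$ means two things. First, $A\le KB$ throughout $\mathcal X(\alpha,s,L)$. Second, $A/B\to0$ for each fixed process in the class, as $p$ (or $N$) tends to infinity. The second property settles the boundary cases in which an exponent is zero.

For a square-integrable random element $Y$ of a separable Banach space $F$, define
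$$
\mathcal PY=\sum_{j\le p}\xi_j\,\mathbb E[\xi_jY].
$$
This operation commutes with bounded linear maps. Since $\mathbb E[\xi_j\Theta]=\sqrt{\lambda_j}\varphi_j$, we have $\mathcal P\Theta=\Pi_p\Theta$. For real numbers $c_j$, the Cauchy–Schwarz inequality gives $\|\mathbb E[\sum_j c_j\xi_jY]\|_F^2\le\sum_j c_j^2\cdot\mathbb E\|Y\|_F^2$. By (2.2), it follows that
$$
\|\mathcal PY\|_F\le\sqrt{2/\lambda}\;\ell\;\big(\mathbb E\|Y\|_F^2\big)^{1/2}\quad\text{a.s.}\tag{4.1}
$$
When $F$ is a Hilbert space, Bessel's inequality also gives
$$
\mathbb E\|\mathcal PY\|_F^2\le\mathbb E\|Y\|_F^2.\tag{4.2}
$$

### 4.1 Eigenfunctions and Pointwise Error

**Proposition 4.1 (Continuity of the eigenfunctions).** *Let $s\ge0$. If $\alpha(2s+1)\ge1$, the $\varphi_j$ are continuous for every $X$ regularly varying in $\mathcal C^s$ with index $\alpha$. If $\alpha(2s+1)<1$, there is such an $X$ for which $\varphi_1$ is essentially unbounded.*

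*Proof.* In the first case, $\mathbb E\|\Theta\|_\infty<\infty$ by (2.4). So $\lambda_j\varphi_j=\mathbb E[\langle\Theta,\varphi_j\rangle\Theta]$ is a Bochner integral in $\mathcal C[0,1]$.

In the second case, let $g_k$, $k\ge1$, be bumps on non-overlapping cells of lengths $2^{-k}$. Let $\Theta=(\mathbf 1+g_k)/\sqrt2$ with probability $\omega_k=2^{-k\alpha(s+1/2)}/(8k^2)$, and let $\Theta=\mathbf 1$ otherwise. By (2.5), part 2 of Lemma 2.1 applies. Also $\lambda_1\ge3/4$, so this eigenvalue is simple.

Write $\varphi_1=c_0\mathbf 1+\sum_kc_kg_k$. The eigenvalue equation gives $(2\lambda_1-\omega_k)c_k=\omega_kc_0$. Hence $c_0\ne0$, and $|c_k|\,\|g_k\|_\infty\ge c|c_0|\,\omega_k2^{k/2}\to\infty$. ∎

The hypotheses of the next two theorems imply $\alpha(2s+1)\ge2$. The eigenfunctions are then continuous, and $\mathbb E\|\Theta\|_\infty^2<\infty$.

**Theorem 4.1 (Pointwise error).** *Let $s\ge0$ and $\tau\le2s+1$. On $\mathcal X(\alpha,s,L)$,*
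$$
\sup_{x\in[0,1]}e_{\rm pt}(p,x)\prec p^{-a_{\rm pt}}.
$$

*Proof.* The hypothesis implies $q\ge1$. We first show that
$$
\sigma_N^2:=\mathbb ET_N^2\prec N^{1-q}.\tag{4.3}
$$
If $\alpha\ge2$, then $q-1=2s$, and (4.3) follows from (2.4) and dominated convergence. If $\alpha<2$, then $s>0$ and $\vartheta=(q-1)/s\in[0,2]$. By (2.4),
$$
N^{q-1}T_N^2=(N^sT_N)^\vartheta\,T_N^{2-\vartheta}\le KM^{\vartheta+(2-\vartheta)/(2s+1)}=KM^\alpha .
$$
The left side tends to zero almost surely, so dominated convergence applies again.

Fix $x$ and let $Y=(\Theta-A_N\Theta)(x)$. Then
$$
Z_p(x)=Y+\rho,\qquad \rho=(A_NZ_p)(x)-\mathcal PY .
$$
By (2.3), $(A_NZ_p)(x)=\langle Z_p,g\rangle$ for a deterministic $g$ with $\|g\|^2\le KN$. This variable is bounded by $\|g\|$, and its second moment is at most $\lambda\|g\|^2$.

Set $B^2=N+\sigma_N^2/\lambda$. Applying (4.1) and (4.2) to $Y$, we obtain $|\rho|\le KB$ and $\mathbb E\rho^2\le K\lambda B^2$. Hence $\mathbb E|\rho|^{\alpha_+}\le K\lambda B^{\alpha_+}$, and
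$$
\sup_xe_{\rm pt}(p,x)\le K\lambda^{1/\alpha_+}\big(N+\sigma_N^2/\lambda\big)^{1/2}+K[T_N]_\alpha .
$$

Take $N=\lceil\varepsilon\lambda^{-1/q}\rceil$ and put $\gamma=1/\alpha_+-1/(2q)$. We have $0\le\gamma\le s/q$, because $(2s+1)/(2q)=1/\alpha_-$. We also have $[T_N]_\alpha\prec N^{-s}$.

With $\varepsilon=1$, (4.3) bounds the right side by $K\lambda^\gamma$. For a fixed process and any fixed $\varepsilon>0$, the upper limit of its ratio to $\lambda^\gamma$ is at most $K\sqrt\varepsilon$. Thus $\sup_xe_{\rm pt}(p,x)\prec\lambda^\gamma$. Conclude with (3.4) and (2.1). ∎

### 4.2 Uniform Error

**Theorem 4.2 (Uniform error).** *Let $s>0$ and $\tau\le2s+1-1/(2s)$. On $\mathcal X(\alpha,s,L)$,*
$$
e_\infty(p)\prec p^{-a_\infty}.
$$

*Proof.* Define a norm on real random variables by
$$
[Y]_*=[Y]_\alpha\quad\text{if }\alpha\ge2,\qquad [Y]_*=\big(\mathbb E[M^{\alpha-2}Y^2]\big)^{1/2}\quad\text{if }\alpha<2 .
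$$
In both cases $[M]_*\le K$ and, by (3.3), $[Y]_\alpha\le K[Y]_*$. Dominated convergence gives $[T_N]_*\prec N^{-s}$.

Apply Lemma 3.1 with $V=S_N$. Use (3.2) if $\alpha\ge2$, and (3.1) with $w=M^{\alpha-2}$ otherwise. This gives
$$
[\ell]_*^{\alpha_+}\le K\big(\lambda N+[T_N]_*^{\alpha_+}\big).
$$
Let $n=\lambda^{-1/(1+s\alpha_+)}$. Taking $N=\lceil\varepsilon n\rceil$, first with $\varepsilon=1$ and then with $\varepsilon$ arbitrarily small, yields
$$
[\ell]_*\prec n^{-s}.\tag{4.4}
$$

From now on let $N=\lceil n^{(1+2s\tau)/(1+2s)}\rceil\ge n$. Decompose
$$
Z_p=A_NZ_p+(I-A_N)\Theta-(I-A_N)\Pi_p\Theta .
$$
By (2.2) and (2.3), the first two terms have supremum norms at most $K\sqrt N\ell$ and $T_N$. Their sizes for $[\cdot]_*$ are therefore $\prec\sqrt Nn^{-s}$. We claim that also
$$
\big[\|(I-A_N)\Pi_p\Theta\|_\infty\big]_*\prec\sqrt N\,n^{-s}.\tag{4.5}
$$
This will prove the theorem, since $\sqrt Nn^{-s}\asymp n^{-a_\infty/\kappa}$ by (2.1), $n\ge cp^\kappa$ by (3.4), and $a_\infty\ge0$.

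*Case $\alpha\ge2$.* Inequality (4.1) in $\mathcal C^s$ gives $\|\Pi_p\Theta\|_{(s)}\le K\ell/\sqrt\lambda$. Here $N\asymp\lambda^{-1/(2s+1)}$, so
$$
\|(I-A_N)\Pi_p\Theta\|_\infty\le KN^{-s}\lambda^{-1/2}\ell\le K\sqrt N\,\ell .
$$
Now (4.5) follows from (4.4).

*Case $\alpha<2$.* Now $M$ may have infinite variance, so we truncate it at a level that depends on the scale. Let $u=[\ell]_*/\sqrt\lambda$, and note that $u\prec\sqrt n$ by (4.4). For $m>0$, write
$$
\Pi_p\Theta=\mathcal P(\Theta 1_{M\le m})+\mathcal P(\Theta 1_{M>m}).
$$
We have $\mathbb E[M^21_{M\le m}]\le Km^{2-\alpha}$ and $\mathbb P(M>m)\le Km^{-\alpha}$. Apply (4.1) in $\mathcal C^s$ to the first term. Apply (4.2) in $L^2[0,1]$ to the second, using $M^{\alpha-2}\le1$. This gives
$$
\big[\|\mathcal P(\Theta 1_{M\le m})\|_{(s)}\big]_*\le Ku\,m^{1-\alpha/2},\qquad \big[\|\mathcal P(\Theta 1_{M>m})\|\big]_*\le Km^{-\alpha/2}.
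$$
For every integer $k\ge1$, (2.3) shows that
$$
\|(A_{2k}-A_k)f\|_\infty\le K\min\big(k^{-s}\|f\|_{(s)},\ \sqrt k\,\|f\|\big).
$$
Choosing $m=k^{s+1/2}/u$ therefore gives
$$
\big[\|(A_{2k}-A_k)\Pi_p\Theta\|_\infty\big]_*\le Ku^{\alpha/2}\,k^{1/2-\alpha(2s+1)/4}.
$$
The exponent of $k$ is negative, because $2/\alpha=\tau<2s+1$. Since $\Pi_p\Theta$ is continuous, $A_k\Pi_p\Theta\to\Pi_p\Theta$ uniformly. We may thus sum over $k=N,2N,4N,\dots$

Finally, $N^{\alpha(2s+1)/4}\asymp n^{s+\alpha/4}$. So the left side of (4.5) is at most $K(u/\sqrt n)^{\alpha/2}\sqrt Nn^{-s}$, which proves the claim. ∎

## 5 Lower Bounds and Counter-examples

We now show that none of the three exponents can be increased, and that neither condition on $\tau$ can be relaxed.

**Theorem 5.1 (Lower bounds).** *Let $\alpha,s>0$ and $L>1$. Let $(e,a)$ be any one of the pairs*
$$
(e_2,\ a_2),\qquad \big(e_{\rm pt}(\cdot,1/6),\ a_{\rm pt}\big),\qquad (e_\infty,\ a_\infty),
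$$
*where $a$ may have any sign.*

1. *For every sufficiently large $p$, there is $X\in\mathcal X(\alpha,s,L)$ with*
$$
e(p)\ge cp^{-a}.
$$
*It takes values in a finite-dimensional space of smooth functions, and $\lambda_p/\lambda_{p+1}=3+2\sqrt2$.*
2. *There is a single $X\in\mathcal X(\alpha,s,L)$, with smooth paths and smooth eigenfunctions, such that for all sufficiently large $p$,*
$$
e(p)\ge c\,p^{-a}(\log p)^{-(2s+1+2/\alpha)}.
$$

*Sketch of proof.* We mix three components of the type in Example 3.1. A heavy *signal* is carried by flat orthonormal functions $h_j$. A light *decoy* of the same variance is carried by $(h_j+g_j)/\sqrt2$, where the $g_j$ are narrow spikes. Because the decoy is light, it adds little to the tail of the Hölder norm. It nevertheless turns the eigenfunctions by a fixed angle, so the reconstruction of $h_j$ contains a fixed multiple of $g_j$. A light *filler* occupies the remaining principal directions. Part 2 superposes such layers on a geometric sequence of scales. The full proof is in Appendix A. ∎

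**Corollary 5.1 (Exact rates and ranges of validity).** *Let $\alpha>0$ and $L>1$.*

1. *For $s>0$, the supremum of $e_2(p)$ over $\mathcal X(\alpha,s,L)$ has exact order $p^{-a_2}$ as $p\to\infty$. The suprema of $\sup_xe_{\rm pt}(p,x)$ and of $e_\infty(p)$ have exact orders $p^{-a_{\rm pt}}$ and $p^{-a_\infty}$, whenever the exponent concerned is nonnegative.*
2. *For $s\ge0$, the convergence $e_{\rm pt}(p,x)\to0$ holds for all $x$ and all processes regularly varying in $\mathcal C^s$ with index $\alpha$ if and only if*
$$
\max(\alpha/2,\,2/\alpha)\le2s+1 .
$$
3. *The convergence $e_\infty(p)\to0$ holds for all these processes if and only if $s>0$ and*
$$
\max(\alpha/2,\,2/\alpha)\le2s+1-\frac1{2s}.
$$

*When the condition in 2 or 3 fails, the corresponding error tends to infinity for some such process.*

*Proof.* For $s>0$, combine Theorems 3.1, 4.1, 4.2 and 5.1. For $s=0$ and $\alpha=2$, pointwise convergence is given by Theorem 4.1. For the negative statements at $s=0$, apply part 2 of Theorem 5.1 with a smoothness $s'>0$ small enough to make the relevant exponent negative. This is possible for $a_{\rm pt}$ when $\alpha\neq2$, and for $a_\infty$ always. The resulting process has the form $R\Theta$, so it is also regularly varying in $\mathcal C[0,1]$ by Lemma 2.1. ∎

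**Remark 5.1 (Return levels).** If $e_{\rm pt}(p,x)\to0$, then $[\Pi_p\Theta(x)]_\alpha\to[\Theta(x)]_\alpha$, so the tail constant of $|X(x)|$ is recovered. In the divergent example, $[\Pi_p\Theta(1/6)]_\alpha\to\infty$ while $[\Theta(1/6)]_\alpha$ is finite and positive. The extreme quantiles of $|\Pi_pX(1/6)|$ then exceed the true ones by a factor that tends to infinity as components are added. For $s=1$, the ranges of validity are $2/3\le\alpha\le6$ pointwise and $4/5\le\alpha\le5$ uniformly.

**Remark 5.2 (Empirical eigenspaces).** The processes in part 1 of Theorem 5.1 have an eigengap at $p$. By Corollary 4.3 of CHS, the empirical projection built from an intermediate number of largest observations converges to $\Pi_p$ in probability. All curves lie in one finite-dimensional space, on which the norms used here are equivalent. The error of the empirical projection on a new extreme curve therefore converges to $e(p)$, and more data do not remove the loss.

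**Remark 5.3 (A remedy in $L^2$).** For large $p$, add to the principal subspace the largest $S_N$ of dimension at most $p$. The sum has dimension at most $2p$. Its mean squared angular error is at most that of $\Pi_p$, and its error $[D_V]_\alpha$ is at most $Kp^{-s}$ on $\mathcal X(\alpha,s,L)$.

# Appendix

## A Proofs for Section 5

By part 2 of Lemma 2.1, it suffices to construct the law of $\Theta$. In this appendix $\lambda$ is a parameter of the construction.

### Construction of one layer

Let $P$ be a large integer, let $\eta\in(0,1/3]$, and set $\lambda=P^{-1-s\alpha_-}$. Choose integers $n\le N$ in one of two ways.

- **(A)**, for $e_2$ and $e_\infty$: $n$ is the largest power of $4$ not exceeding $P^\kappa/2$, and $N=\lfloor n^{(1+2s\tau)/(1+2s)}\rfloor$.
- **(B)**, for $e_{\rm pt}$: $n=1$ and $N=\lfloor\lambda^{-1/q}\rfloor$.

Let $m=P-1-n\ge1$. In both cases,
$$
(n\lambda)^{1/\alpha_+}n^s\le1,\qquad (n\lambda)^{1/\alpha_-}n^{-1/2}N^{s+1/2}\le1,\qquad (m\lambda)^{1/\alpha_-}m^s\le1.\tag{A.1}
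$$
In case (A), the first two inequalities follow from $n\lambda\le n^{-s\alpha_+}$. In case (B), they follow from $\lambda\le1$ and the definition of $q$. The third follows from $m\le P$.

Take non-overlapping cells in $[0,1]$ of three kinds:

- $n$ signal cells of length $\eta/n$, with bumps $f_i$;
- $n$ spike cells of length $\eta/N$, with bumps $g_j$;
- $m$ filler cells of length $\eta/m$, with bumps $u_i$.

Place the spike cells in $[0,1/3]$ and the others in $[1/3,1]$. In case (B), center the spike cell at $1/6$.

We need Hadamard matrices $G,H$ of order $n$ such that all entries of $GH$ equal $\pm\sqrt n$. For $n=4$, take $H$ with first column $(1,1,1,1)^\top$, so that its other columns sum to zero. Take $G$ with $-1$ on the diagonal and $1$ elsewhere. The first column of $GH$ is then twice that of $H$, and the other columns are $-2$ times those of $H$. Kronecker powers give all powers of $4$, with $G=H=1$ for $n=1$.

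Define the two orthonormal families
$$
h_j=n^{-1/2}\sum_iH_{ji}f_i,\qquad y_j=\frac{h_j+g_j}{\sqrt2}\qquad(1\le j\le n).
$$
Let $J$ be uniform on $\{1,\dots,n\}$, and let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be fair signs, all independent. Set
$$
U_1=\epsilon h_J,\qquad U_2=\epsilon\,n^{-1/2}\sum_jG_{Jj}y_j,\qquad U_3=m^{-1/2}\sum_i\epsilon_iu_i .
$$
Let $v_1=v_2=n\lambda$ and $v_3=2m\lambda$. Their sum is at most $2P^{-s\alpha_-}$, which is at most $1/4$ for large $P$. As in Example 3.1, choose $(\omega_i,b_i)$ with $\omega_ib_i^2=v_i$, making the heavy choice for $i=1$ and the light choice for $i=2,3$.

Let $Q$ be the law under which $\Theta=\sqrt{1-b_i^2}\,\mathbf 1+b_iU_i$ with probability $\omega_i$, for $i=1,2,3$, and $\Theta=\mathbf 1$ otherwise.

**Lemma A.1.** *For large $P$, the law $Q$ has the following properties, with constants independent of $P$ and $\eta$.*

1. $\mathbb EM^\alpha\le K\eta^{-\alpha(s+1/2)}$.
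2. *The function $\mathbf 1$ is an eigenfunction of $C$, with eigenvalue at least $3/4$. The other positive eigenvalues are $2\lambda$, with multiplicity $m$, and $(1\pm2^{-1/2})\lambda$, each with multiplicity $n$. Exactly $P$ eigenvalues exceed $\lambda$.*
3. *In case (A), $e_2(P)\ge cP^{-a_2}$ and $e_\infty(P)\ge cP^{-a_\infty}$. In case (B), $e_{\rm pt}(P,1/6)\ge cP^{-a_{\rm pt}}$.*

*Proof.* 1. By the choice of $G$ and $H$, all coefficients of $U_2$ on the $f_i$ and $g_j$ equal $\pm(2n)^{-1/2}$. By (2.5) and $n\le N$, the $\mathcal C^s$ norms of $U_1,U_2,U_3$ are at most $K\eta^{-s-1/2}$ times
$$
n^s,\qquad n^{-1/2}N^{s+1/2},\qquad m^s,
$$
respectively. Example 3.1 and (A.1) now give $\omega_i^{1/\alpha}b_i\|U_i\|_{(s)}\le K\eta^{-s-1/2}$ for each $i$. The claim follows, because $M\le1+b_i\|U_i\|_{(s)}$ on the $i$-th component.

2. The covariance operator is
$$
C=(1-v_1-v_2-v_3)\,\mathbf 1\otimes\mathbf 1+\lambda\sum_{j\le n}(h_j\otimes h_j+y_j\otimes y_j)+2\lambda\sum_{i\le m}u_i\otimes u_i .
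$$
The planes $\operatorname{span}(h_j,g_j)$ are mutually orthogonal, and $h_j$ and $y_j$ meet at angle $\pi/4$. On each plane the eigenvalues are therefore $(1\pm2^{-1/2})\lambda$. The larger one has eigenvector $\cos(\pi/8)h_j+\sin(\pi/8)g_j$. The number of eigenvalues above $\lambda$ is $1+m+n=P$.

3. By part 2, $\Pi_P\mathbf 1=\mathbf 1$ and
$$
h_j-\Pi_Ph_j=\sin^2(\pi/8)\,h_j-\frac{\sqrt2}4\,g_j .
$$
This function has norm $\sin(\pi/8)$. At the center of the $j$-th spike cell, $h_j$ vanishes, so the function has absolute value at least $c\sqrt N$ there. Keeping only the signal component, we obtain
$$
e_2(P)\ge c(n\lambda)^{1/\alpha_+},\qquad e_\infty(P)\ge c(n\lambda)^{1/\alpha_+}\sqrt N .
$$
In case (A), $n\asymp P^\kappa$ and $(n\lambda)^{1/\alpha_+}\asymp n^{-s}$, so both claims follow from (2.1). In case (B), there is only one spike, and
$$
e_{\rm pt}(P,1/6)\ge c\lambda^{1/\alpha_+}\sqrt N\ge c\lambda^{1/\alpha_+-1/(2q)}=cP^{-a_{\rm pt}}.\qquad∎
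$$

### Proof of Theorem 5.1

**Part 1.** Take $P=p$ and $\eta=1/3$. Draw $\Theta$ from $Q$ with probability $\delta$, and let $\Theta=\mathbf 1$ otherwise. For a sufficiently small constant $\delta>0$, we have $\mathbb EM^\alpha\le1+K\delta\le L^\alpha$.

The eigenvalues on $\mathbf 1^\perp$ are all multiplied by $\delta$. So $\Pi_p$ is unchanged, and
$$
\frac{\lambda_p}{\lambda_{p+1}}=\frac{1+2^{-1/2}}{1-2^{-1/2}}=3+2\sqrt2 .
$$
The errors are multiplied by $\delta^{1/\alpha}$, and Lemma A.1 concludes.

**Part 2.** For $k\ge k_0$, with $k_0$ large, let $Q_k$ be a layer with parameters
$$
P_k=\big\lceil4^{k/(1+s\alpha_-)}\big\rceil,\qquad \eta_k=k^{-2}.
$$
Draw $\Theta$ from $Q_k$ with probability $\delta_k=k^{-2-\alpha(2s+1)}$, and let $\Theta=\mathbf 1$ with the remaining probability. By Lemma A.1,
$$
\mathbb EM^\alpha\le1+K\sum_{k\ge k_0}k^{-2}\le L^\alpha
$$
when $k_0$ is large enough.

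*Orthogonality of the layers.* Since $\sum_{k\ge k_0}\eta_k$ is small, the cells of all layers can be chosen non-overlapping. The only exception is the spike cells in case (B), which are all centered at $1/6$. The ratio of the lengths of two successive spike cells tends to $4^{-1/q}<2^{-1/q}$. For large $k_0$, each of these cells therefore lies in an interval on which all earlier spikes are constant. As bumps have mean zero, the spikes are orthogonal.

In both cases, $C$ restricted to $\mathbf 1^\perp$ is thus the orthogonal direct sum of the contributions of the layers. Put $\mu_k=\delta_kP_k^{-1-s\alpha_-}$. Layer $k$ contributes at most $2P_k$ eigenvalues, each equal to $2\mu_k$ or $(1\pm2^{-1/2})\mu_k$. Every positive eigenvalue occurs in finitely many layers, so all eigenfunctions are smooth.

*Position of the cut.* Since $\mu_k/\mu_{k+1}\to4$, we may assume that this ratio always lies in $(3,5)$. As $5<3+2\sqrt2$, the open intervals
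$$
\big((1-2^{-1/2})\mu_k,\ (1+2^{-1/2})\mu_k\big),\qquad k\ge k_0,
$$
cover a right neighborhood of zero. For large $p$, choose $k$ such that the $k$-th interval contains $\lambda_{p+1}$.

However ties are broken, $\Pi_p$ retains $\mathbf 1$ and the eigenfunctions of layer $k$ with eigenvalue above $\mu_k$. It discards the other eigenfunctions of that layer. On the support of $Q_k$, it therefore coincides with the projection in Lemma A.1. Hence
$$
e(p)\ge c\,\delta_k^{1/\alpha}P_k^{-a}.
$$

It remains to compare $p$ with $P_k$. For $i\ge k+2$, all eigenvalues of layer $i$ are at most $2\mu_k/9<(1-2^{-1/2})\mu_k$, so they are discarded. Consequently
$$
P_k\le p\le1+2\sum_{i\le k+1}P_i\le KP_k .
$$
Thus $P_k\asymp p$ and $k\asymp\log p$. Since $\delta_k^{1/\alpha}=k^{-(2s+1+2/\alpha)}$, the proof is complete. ∎
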